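\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{theoremAlph}{Theorem}
\renewcommand{\thetheoremAlph}{\Alph{theoremAlph}}

\newcommand{\M}{\mathcal{M}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Decomposing double Markovian models]{A commutator proof of the decomposition theorem for Gaussian double Markovian models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Gaussian graphical models, positive definite matrices, zero patterns, smoothness}

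\begin{document}

\begin{abstract}
Boege, Kahle, Kretschmer and R\"ottger showed that a positive definite matrix which is supported on one graph, and whose inverse is supported on another, splits along the components of the intersection of the two graphs. We prove this in a few lines from a single sum of squares. The same sum of squares shortens and sharpens their theorem on dimension and smoothness.
\end{abstract}

\maketitle

\section{Introduction}

Fix two simple graphs $G$ and $H$ on $N=\{1,\dots,n\}$, with edge sets $E_G$ and $E_H$. For a matrix $\Sigma=(\sigma_{ij})$ in the cone $\PD_n$ of real positive definite matrices, we always write $K=(k_{ij})$ for its inverse. The following models were introduced in \cite{BKKR}.

\begin{definition}
The \emph{double Markovian model} $\M(G,H)$ consists of all $\Sigma\in\PD_n$ with $k_{ij}=0$ at every non-edge $ij$ of $G$ and $\sigma_{ij}=0$ at every non-edge $ij$ of $H$. Its members with unit diagonal form $\M_1(G,H)$.
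\end{definition}

The decomposition theorem \cite[Theorem~A]{BKKR} says that each $\Sigma\in\M(G,H)$ is block-diagonal along the components of $G\cap H$. Our proof amounts to one identity. If $K=R^tR$ and $D=\diag(d_1,\dots,d_n)$, then in the Frobenius norm
\begin{equation}\label{eq:main}
\|R(D\Sigma-\Sigma D)R^t\|^2=-\sum_{i,j}(d_i-d_j)^2\,\sigma_{ij}k_{ij}.
\end{equation}
When $d_i$ numbers the component that contains $i$, every term on the right is zero. So $\Sigma$ commutes with $D$, which is the assertion.

\subsection*{Zeros in a matrix and its inverse}

The proof in \cite{BKKR} reduces to two blocks and normalizes both by symmetric square roots. It then computes the traces of the normalized matrix and its inverse, takes a third square root, and applies the equality case of the Cauchy--Schwarz inequality. We keep only its starting point, that $\sigma_{ij}k_{ij}=0$ between different components. We know of no other published proof of the full theorem. Deng and Kretschmer \cite[Proposition~17]{DK} extended the special case $E_G\cap E_H=\emptyset$ to symmetric matrices with non-zero principal minors. For such matrices the full theorem fails \cite[Example~3.27]{BKKR}.

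The closest work in matrix theory is Fiedler's. He related the signs of corresponding entries of $\Sigma$ and $K$ in \cite{F57}, and he proved that $\Sigma\odot K-\one_n$ is positive semi-definite, where $\odot$ is the entrywise product; see \cite{F61,F64}. The right side of \eqref{eq:main} is twice the quadratic form of this matrix at $(d_1,\dots,d_n)$. Thus the decomposition theorem is an instance of equality in Fiedler's inequality. We do not use his results. We have not compared \eqref{eq:main} with his original arguments and claim no priority for it as a matrix identity. Our contribution is the direct proof of the decomposition theorem that it provides.

\begin{example}
Take $E_G=\{12,13,14\}$ and $E_H=\{12,23,34\}$, a pair treated by primary decomposition in \cite[Example~1.2]{BKKR}. With $D=\diag(1,1,2,3)$ and $X=D\Sigma-\Sigma D$ we find
\[
X=\begin{pmatrix}0&0&0&0\\0&0&-\sigma_{23}&0\\0&\sigma_{23}&0&-\sigma_{34}\\0&0&\sigma_{34}&0\end{pmatrix},
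\qquad
KXK=\begin{pmatrix}0&0&k_{13}&2k_{14}\\0&0&0&0\\-k_{13}&0&0&0\\-2k_{14}&0&0&0\end{pmatrix}.
\]
These matrices have disjoint supports, so they are orthogonal. By Lemma~\ref{lem:pos} this forces $X=0$, that is, $\sigma_{23}=\sigma_{34}=0$.
\end{example}

\subsection*{Overview of results}

Our main purpose is to prove \cite[Theorem~A]{BKKR}. The entire proof is contained in Sections~\ref{sec:prelim} and~\ref{sec:dec}.

\begin{theoremAlph}[Theorem~\ref{thm:dec} and Corollary~\ref{cor:trivial}]
If $V_1,\dots,V_r$ are the vertex sets of the components of $G\cap H$, then
\[
\M(G,H)=\bigoplus_{s=1}^r\M(G|_{V_s},H|_{V_s}),
\]
where $\oplus$ forms block-diagonal matrices. Moreover, $\M_1(G,H)=\{\one_n\}$ exactly when $G$ and $H$ share no edge.
\end{theoremAlph}

The same lemma gives a sharper form of \cite[Theorem~B]{BKKR}. There, maximal dimension is shown to imply smoothness and irreducibility only for the top-dimensional connected components.

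\begin{theoremAlph}[Theorem~\ref{thm:smooth}]
The dimension of $\M(G,H)$ is at most $|E_G\cap E_H|+n$, with equality exactly when the model is smooth. A smooth model is connected and has irreducible Zariski closure. The model is smooth whenever $G\cup H$ is complete.
\end{theoremAlph}

We also record an elementary proof of the algebraic result \cite[Theorem~D]{BKKR}. For a path $p$, let $\sigma_p$ be the product of the $\sigma_{ij}$ over its edges.

\begin{theoremAlph}[Theorem~\ref{thm:ideal}]
If $H$ is a forest, the vanishing ideal of $\M_1(G,H)$ is generated by the $\sigma_{ij}$ for non-edges $ij$ of $H$ and the $\sigma_p$ for paths $p$ in $H$ whose ends form a non-edge of $G$.
\end{theoremAlph}

\section{Preliminaries on positive definite matrices}\label{sec:prelim}

On all real $n\times n$ matrices, symmetric or not, we use the inner product $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}=\tr(X^tY)$ and its norm. We need one classical fact, namely that $K\otimes K$ is positive definite.

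\begin{lemma}\label{lem:pos}
If $K\in\PD_n$ and $X\neq0$, then $\langle X,KXK\rangle>0$.
\end{lemma}

\begin{proof}
Write $K=R^tR$ with $R$ invertible. Then
\[
\langle X,KXK\rangle=\tr(X^tR^tRXR^tR)=\|RXR^t\|^2>0.\qedhere
\]
\end{proof}

\section{Structure of the models $\M(G,H)$}

\subsection{The block decomposition}\label{sec:dec}

\begin{theorem}\label{thm:dec}
Let $V_1,\dots,V_r$ be the vertex sets of the components of $G\cap H$. Then $\M(G,H)=\bigoplus_{s=1}^r\M(G|_{V_s},H|_{V_s})$.
\end{theorem}

\begin{proof}
Let $\Sigma\in\M(G,H)$. Put $d_i=s$ for $i\in V_s$, let $D=\diag(d_1,\dots,d_n)$, and set $X=D\Sigma-\Sigma D$. Then $KXK=KD-DK$, so
\[
X_{ij}=(d_i-d_j)\,\sigma_{ij},\qquad (KXK)_{ij}=(d_j-d_i)\,k_{ij}.
\]
If $d_i\neq d_j$, then $ij$ is not an edge of $G\cap H$, so $\sigma_{ij}k_{ij}=0$. Hence $\langle X,KXK\rangle=0$, and Lemma~\ref{lem:pos} gives $X=0$. Thus $\sigma_{ij}=0$ whenever $d_i\neq d_j$, and $\Sigma$ is block-diagonal.

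Finally, a block-diagonal matrix is positive definite exactly when its blocks are, and it is inverted blockwise. So it lies in $\M(G,H)$ exactly when its $s$-th block lies in $\M(G|_{V_s},H|_{V_s})$ for every $s$.
\end{proof}

\begin{corollary}\label{cor:trivial}
The equality $\M_1(G,H)=\{\one_n\}$ holds exactly when $E_G\cap E_H=\emptyset$.
\end{corollary}

\begin{proof}
Without common edges, all blocks have size one. If $ij$ is a common edge, then $\M_1(G,H)$ contains $\one_n+t(e_ie_j^t+e_je_i^t)$ for $|t|<1$.
\end{proof}

This completes the proof of Theorem~A.

\subsection{Dimension and smoothness}

As in \cite{BKKR}, a semi-algebraic set is \emph{smooth} at a point if the point lies on a single irreducible component $Z$ of the Zariski closure and the Zariski tangent space of $Z$ there has dimension $\dim Z$. We use two standard facts \cite[Section~2.8]{BCR}. Semi-algebraic bijections preserve dimension, and a semi-algebraic subset of $\RR^m$ has dimension $m$ exactly when it has an interior point.

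Put $m=|E_G\cap E_H|+n$, and let $\pi(\Sigma)\in\RR^m$ list the entries of $\Sigma$ on the diagonal and at the common edges. Let $G^+$ be the graph whose set of non-edges is $E_H\setminus E_G$. Then $\M(G,H)\subseteq\M(G^+,H)$. The next proposition is the classical determinant maximization argument \cite{Dem,GJSW}, restricted to matrices supported on $H$.

\begin{proposition}\label{prop:graph}
The map $\pi$ is a bijection from $\M(G^+,H)$ onto a convex open set $U\subseteq\RR^m$, and its inverse is real analytic. The functions $\sigma_{ij}$ for non-edges $ij$ of $H$ and $k_{ij}$ for $ij\in E_H\setminus E_G$ have linearly independent differentials at each point of $\M(G^+,H)$.
\end{proposition}

\begin{proof}
Let $\Omega$ be the set of $\Sigma\in\PD_n$ that vanish at the non-edges of $H$. It is convex and open in the coordinates $x=\pi(\Sigma)$ and $y=(\sigma_{ij})_{ij\in E_H\setminus E_G}$. Put $U=\pi(\Omega)$ and $f=\log\det$. Since $\partial f/\partial\sigma_{ij}=2k_{ij}$ for $i\neq j$, the model $\M(G^+,H)$ is cut out of $\Omega$ by $\partial_yf=0$. The second derivative of $f$ in a symmetric direction $X\neq0$ is $-\langle X,KXK\rangle$, which is negative by Lemma~\ref{lem:pos}.

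The fiber of $\Omega$ over $x\in U$ is convex, and it is bounded because $\sigma_{ij}^2\le\sigma_{ii}\sigma_{jj}$. The determinant vanishes on its boundary, so $f$ attains a maximum in the fiber, at a point $y(x)$. By strict concavity this is the only solution of $\partial_yf=0$ in the fiber. The Hessian $\partial_y^2f$ is invertible, so $y(x)$ is analytic by the implicit function theorem. Invertibility also shows that the listed $k_{ij}$ have independent differentials on the subspace where the listed coordinates $\sigma_{ij}$ vanish, which gives the last claim.
\end{proof}

\begin{theorem}\label{thm:smooth}
We have $\dim\M(G,H)\le m$, and the following are equivalent.
\begin{enumerate}
\item $\dim\M(G,H)=m$.
\item $\M(G,H)=\M(G^+,H)$.
\item $\M(G,H)$ is smooth.
\end{enumerate}
These conditions hold if $G\cup H$ is complete. They imply that $\M(G,H)$ is connected with irreducible Zariski closure.
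\end{theorem}

\begin{proof}
The bound holds because $\pi$ is injective on $\M(G,H)$. If $G\cup H$ is complete, then $G^+=G$, so (2) holds.

Assume (1). By Proposition~\ref{prop:graph} we may view the $k_{ij}$ on $\M(G^+,H)$ as analytic functions on the connected set $U$. Those indexed by non-edges of $G$ vanish on $\pi(\M(G,H))$, which has an interior point. So they vanish on $U$, which gives (2).

Assume (2). The model is then connected and has dimension $m$. Its vanishing ideal is prime, since the analytic functions on $U$ form an integral domain. This ideal contains the polynomials $\sigma_{ij}$ for non-edges of $H$ and $k_{ij}\det\Sigma$ for $ij\in E_H\setminus E_G$. There are $\binom{n+1}{2}-m$ of them, and their differentials are independent along the model by Proposition~\ref{prop:graph}. Each Zariski tangent space therefore has dimension at most $m$, hence exactly $m$. This proves (3) and the last assertion of the theorem.

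Assume (3), and let $Z$ be the unique irreducible component through $\one_n$. The model contains a segment through $\one_n$ in each of the $m$ coordinate directions listed by $\pi$, as in Corollary~\ref{cor:trivial}. Each segment lies in one irreducible component, hence in $Z$. Thus $\dim Z=\dim T_{\one_n}Z\ge m$, which gives (1).
\end{proof}

\subsection{The vanishing ideal}

Here a one-step recursion takes the place of the path expansion of Jones and West \cite{JW}, on which the proof in \cite{BKKR} relies.

\begin{theorem}\label{thm:ideal}
Suppose that the ends of each non-edge of $G$ are joined by at most one path in $H$. Let $J\subseteq\RR[\sigma_{ij}:i<j]$ be generated by the monomials $\sigma_p$ of these paths and the $\sigma_{ij}$ for non-edges of $H$. Then $J$ is the vanishing ideal of $\M_1(G,H)$.
\end{theorem}

\begin{proof}
Let $\Sigma\in\PD_n$ vanish at the non-edges of $H$, and let $a\neq b$. If no path in $H$ joins $a$ to $b$, blockwise inversion gives $k_{ab}=0$. Suppose that exactly one path $p$ does, with first edge $av$. Let $W$ be the component of $a$ after deleting this edge. By uniqueness, $v,b\notin W$, the edge $av$ is the only one leaving $W$, and the rest of $p$ is the only path from $v$ to $b$. Rows $W$ and column $b$ of $\Sigma K=\one_n$ read $\Sigma_{WW}K_{Wb}+\sigma_{av}k_{vb}\,e_a=0$, so
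\[
k_{ab}=-\bigl((\Sigma_{WW})^{-1}\bigr)_{aa}\,\sigma_{av}\,k_{vb}.
\]
The first factor and $k_{bb}$ are non-zero. By induction on the length of $p$, we have $k_{ab}=0$ exactly when $\sigma_p=0$. Hence $\M_1(G,H)$ is the set of positive definite zeros of $J$.

Now let $g$ vanish on $\M_1(G,H)$, and let $\mu\notin J$ be a monomial. Setting to zero all variables that do not divide $\mu$ kills $J$, since its generators are square-free monomials. So the resulting coordinate subspace lies in $\M_1(G,H)$ near $\one_n$, and $g$ restricts to the zero polynomial on it. Thus $\mu$ does not occur in $g$, and $g\in J$.
\end{proof}

\section{Comparisons and extensions}

\begin{remark}
Two other short routes to Theorem~\ref{thm:dec} suggest themselves. Let $V$ be one component of $G\cap H$ and $W$ its complement. One can insert the block inversion formula $K_{VW}=-(\Sigma_{VV})^{-1}\Sigma_{VW}K_{WW}$ into $\tr(\Sigma_{VW}^tK_{VW})=0$. Besides that formula, this needs a version of Lemma~\ref{lem:pos} for two different positive definite matrices. One can also flip the signs of the variables in $V$ and quote Dempster's uniqueness theorem for covariance selection \cite{Dem}, which moves the work into that theorem. The commutator treats all components at once and uses only $\Sigma K=K\Sigma=\one_n$ and $K=R^tR$.
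\end{remark}

\begin{remark}
The authors of \cite{BKKR} note that their proof covers positive definite Hermitian matrices. So does ours, with conjugate transposes in Section~\ref{sec:prelim}. In the real case, \eqref{eq:main} also allows a weaker hypothesis, in the spirit of \cite{F57}: if $\sigma_{ij}k_{ij}\ge0$ for all $i,j$ in different parts of a partition of $N$, then $\Sigma$ is block-diagonal along that partition.
\end{remark}

\begin{remark}
With the diagonal fixed to one, the proofs of Proposition~\ref{prop:graph} and Theorem~\ref{thm:smooth} apply to $\M_1(G,H)$, with $m=|E_G\cap E_H|$ and ambient dimension $\binom n2$. This confirms \cite[Conjecture~4.6]{BKKR}, according to which maximal dimension implies smoothness and smoothness implies irreducibility. The connectedness of singular models, the subject of \cite[Conjecture~4.5]{BKKR}, is not addressed here.
\end{remark}

\end{document}
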